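\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Exact convolution formulae for invariant ensembles]{Exact convolution formulae for unitarily invariant ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We obtain exact formulae, valid in every dimension $N$, for the one-point function of a sum of two independent unitarily invariant Hermitian matrices. It is a sum of $N$ classical convolutions built from the corners of the summands, and a formula of the same shape holds for the Littlewood-Richardson measures of $U(N)$. For infinite invariant matrices, it follows that the $2$-negative binomial randomisation of $N$, used by Cohen, Cunden and O'Connell for a Meixner ensemble, turns matrix addition into classical convolution; no other randomisation does. If $N$ is fixed and one summand has i.i.d.\ eigenvalues, the one-point function is exactly an average of free convolutions, and the same is true for products of bounded positive matrices or of unitary matrices. When both summands have bounded i.i.d.\ eigenvalues, the passage from classical to free convolution is monotone in $N$ on functions with nonnegative fourth derivative, and we find its exact rate in the corresponding distance.
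\end{abstract}

\maketitle

\section{Introduction and definitions}
A random Hermitian matrix $A$ of size $N$ is called (unitarily) \emph{invariant} if it has the distribution of
\be
U^*\diag(a_1,\dots,a_N)\,U,
\label{eq:inv}
\ee
where $U$ is Haar distributed on $U(N)$ and independent of the random vector $(a_1,\dots,a_N)$. The Gaussian (GUE), Laguerre (LUE) and Jacobi ensembles are of this kind. So are the matrices with a fixed spectrum, and those with \emph{i.i.d.\ eigenvalues}, by which we mean that $a_1,\dots,a_N$ are independent with a common law. For $n\le N$, the top left $n\times n$ corner $A_n$ is again invariant. Its normalised one-point function $\rho_n^A$, and the \emph{increment} $\tau_n^A$, are defined by
\be
\int f\,\de\rho_n^A=\frac1n\,\EE\Tr f(A_n),\qquad \tau_n^A=n\rho_n^A-(n-1)\rho_{n-1}^A .
\label{eq:def}
\ee
Thus $\tau_1^A=\rho_1^A$, and each $\tau_n^A$ is a signed measure of total mass one.

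A basic problem is to describe $\rho_N^{A+B}$ when $A$ and $B$ are independent and invariant. As $N\to\infty$ the answer is Voiculescu's theorem~\cite{Voi}: if the empirical spectral measures of $A$ and $B$ converge to $\mu$ and $\mu'$, then that of $A+B$ converges to the free convolution $\mu\boxplus\mu'$. For products one gets the free multiplicative convolution $\mu\boxtimes\mu'$. Much is known about the error, including a rate of convergence in the bulk~\cite{BES} and a full expansion in powers of $N^{-2}$ for smooth test functions~\cite{Par}.

At finite $N$, and for fixed spectra, this is the randomised Horn problem. The joint density of the eigenvalues of $A+B$ is known, as an $N$-fold Fourier integral or an alternating sum over permutations~\cite{Zub,Far}; see also~\cite{KR}. There are also finite-$N$ substitutes for the objects of free probability, such as the matrix cumulants of Capitaine and Casalis~\cite{CC,LZ} and the finite free convolution of expected characteristic polynomials~\cite{MSS}. These recover $\boxplus$ in the limit, but differ from it at finite $N$.

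For the classical ensembles, it has long been known that formulae become simpler after a summation over $N$. The first example is the Harer-Zagier generating function for the moments of the GUE~\cite{HZ}. Cohen, Cunden and O'Connell~\cite{CCO}, starting from formulae of Ledoux~\cite{Led}, made the number of particles random in two discrete orthogonal polynomial ensembles. For the Meixner ensemble with geometric weight they took $N-1$ to be \emph{$2$-negative binomial},
\be
P(N=n)=n\,q^{n-1}(1-q)^2,\qquad n\ge1,
\label{eq:NB}
\ee
and found that the factorial moments reduce to Legendre polynomials. For the Charlier ensemble they took $N-1$ to be Poisson, and found that the rescaled factorial moments are \emph{exactly} the moments of the equilibrium measure. This raises two questions. What is special about the law~\eqref{eq:NB}? And can a randomisation remove the error term from a large-$N$ limit theorem outside the classical ensembles?

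In this paper we answer both questions for sums of invariant matrices. For any independent invariant $A$ and $B$ we prove that
\be
\rho_N^{A+B}=\frac1N\sum_{j=1}^N\tau_j^A*\tau_{N+1-j}^B ,
\label{eq:main1}
\ee
where $*$ is the classical convolution. If $A$ has i.i.d.\ eigenvalues with law $\mu$, and $B$ has fixed eigenvalues $b_1,\dots,b_N$, we prove that
\be
\rho_N^{A+B}=\int_{\Sigma_N}\mu\boxplus\big(p_1\delta_{b_1}+\dots+p_N\delta_{b_N}\big)\,\de p ,
\label{eq:main2}
\ee
where $\de p$ is the uniform probability measure on the simplex $\Sigma_N=\{p\in\R^N:p_i>0,\ \sum_i p_i=1\}$. The operation in~\eqref{eq:main2} is the ordinary free convolution. For $N=1$ the formula describes the sum of two independent random variables, and as $N\to\infty$ the fluctuations of the weights average out and it becomes Voiculescu's theorem for this model. As far as we know, neither identity has appeared before.

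The paper is organised as follows. In Section~\ref{sec:mom} we give moment formulae for a general bounded invariant matrix. They come from a change of variables on the simplex, which determines the moments of the $R$-transform of the spectral measure at a coordinate vector.

In Section~\ref{sec:rand} we prove~\eqref{eq:main1}, and make it explicit for the Horn problem. For infinite invariant matrices, it says that the randomisation~\eqref{eq:NB} turns matrix addition into classical convolution of one-point functions, and we show that this property characterises~\eqref{eq:NB}. We then prove the discrete counterpart of~\eqref{eq:main1}, for the tensor product of any two irreducible representations of $U(N)$. The large-$N$ limit of that problem is the quantized free convolution of Bufetov and Gorin~\cite{BG}.

The main result,~\eqref{eq:main2}, is proved in Section~\ref{sec:free}. There we also deduce an exact form of subordination, and treat products of bounded positive matrices and of unitary matrices.

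The last section concerns test functions with $f^{(4)}\ge0$. Hein\"avaara~\cite{Hei} recently proved that $\int f\,\de(\mu\boxplus\mu')\le\int f\,\de(\mu*\mu')$ for such $f$ and compactly supported $\mu,\mu'$. Kumar and Meka~\cite{KM} then proved a trace inequality which gives $\int f\,\de\rho_N^{A+B}\le\int f\,\de(\rho_N^A*\rho_N^B)$. We show that these inequalities compare the two ends of a monotone sequence: for bounded invariant matrices, deleting a random eigenvalue from each summand can only increase the integral of $f$. For bounded i.i.d.\ eigenvalues we also obtain the exact distance from the free convolution, tested on functions with $|f^{(4)}|\le1$, for every $N$.

\section{Moment formulae for invariant ensembles}
\label{sec:mom}
We first fix the notation. In this section all measures have compact support and all matrices are \emph{bounded}, that is, $\|A\|\le L$ almost surely for some constant $L$. We write $\widehat\mu(t)=\int e^{tx}\de\mu(x)$. Identities in $t$ are identities of power series, so they are statements about moments; a compactly supported signed measure is determined by its moments. We denote by $(a)_i$ the rising factorial, by $[g^m]$ the coefficient of $g^m$, and by $\oint$ the integral against $\de z/2\pi\mathrm{i}$ over a large circle.

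Let $\mu$ be a probability measure on $[-L,L]$, with Cauchy transform $G_\mu(z)=\int(z-x)^{-1}\de\mu(x)$. Near infinity, $G_\mu$ has an inverse $K_\mu(g)=1/g+R_\mu(g)$. The coefficient of $g^{n-1}$ in $R_\mu$ is a polynomial in the moments, bounded by $(16L)^n$, and $R_{\mu\boxplus\mu'}=R_\mu+R_{\mu'}$; see~\cite[Lectures 12, 13]{NS}. Define power series $c_m(\mu)$ in $t$ by
\be
e^{tR_\mu(g)}=\sum_{m\ge0}c_m(\mu)g^m,\qquad\text{so that}\qquad c_k(\mu\boxplus\mu')=\sum_{m+l=k}c_m(\mu)c_l(\mu').
\label{eq:c}
\ee
We will use Lagrange inversion in the following form~\cite[Theorem 5.4.2]{Sta}. If $\varphi$ and $\chi$ are mutually inverse power series without constant term, then
\be
k\,[u^k]\varphi(u)^j=j\,[g^{-j}]\chi(g)^{-k},\qquad j,k\in\Z.
\label{eq:Lag}
\ee

\begin{lem}\label{lem:res}
For $j\ge1$, and for $j=-1$ with the term $m=0$ omitted,
\be
\oint e^{tz}G_\mu(z)^j=j\sum_{m\ge0}\frac{t^{m+j-1}}{(m+j)!}\,c_m(\mu).
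\ee
In particular, $\widehat\mu(t)=\sum_m t^mc_m(\mu)/(m+1)!$.
\end{lem}
\begin{proof}
By~\eqref{eq:Lag} with $\varphi(u)=G_\mu(1/u)$ and $\chi=1/K_\mu$, we have $\oint z^kG_\mu^j=\frac{j}{k+1}[g^{-j}]K_\mu^{k+1}$. Multiplying by $t^k/k!$ and summing over $k\ge0$ gives $\frac jt[g^{-j}]e^{t/g}e^{tR_\mu(g)}$, which is the right hand side.
\end{proof}

The \emph{spectral measure} of $A$ is the random probability measure $\nu^A$ given by $\int f\,\de\nu^A=f(A)_{11}$. In the representation~\eqref{eq:inv},
\be
\nu^A=\sum_{i=1}^Np_i\delta_{a_i},\qquad p_i=|U_{i1}|^2,
\ee
and $p$ is uniform on $\Sigma_N$. In particular $\EE\nu^A=\rho_N^A$. Let $h_j$ and $e_j$ be the complete and elementary symmetric polynomials. The Dirichlet integral gives
\be
\int_{\Sigma_N}\Big(\sum_ip_ix_i\Big)^j\de p=\frac{j!}{(N)_j}\,h_j(x_1,\dots,x_N),
\label{eq:Dir}
\ee
which is a form of the Markov-Krein identity~\cite{Ker}. Finally, put
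\be
\psi_m^A(t)=\frac1{m!}\,\EE\Big[e^{tA_{11}}\det_{2\le i,j\le m+1}\big(A_{11}\delta_{ij}-A_{ij}\big)\Big],\qquad 0\le m<N.
\label{eq:psi}
\ee
Note that $\psi_m^A$ only depends on the corner $A_{m+1}$.

\begin{thm}\label{thm:R}
Let $A$ be a bounded invariant matrix of size $N$, and let $A'$ be obtained from $A$ by deleting the first row and column. Then, as power series in $t$ and $g$,
\be
\EE\exp\big(tR_{\nu^A}(g)\big)=\EE\Big[e^{tA_{11}}\det\big(I+g(A_{11}I-A')\big)\Big].
\label{eq:R}
\ee
Equivalently, $\EE c_m(\nu^A)=m!\binom{N-1}{m}\psi_m^A$ for $m<N$, and $\EE c_m(\nu^A)=0$ for $m\ge N$.
\end{thm}
\begin{proof}
We may condition on the eigenvalues $a_i\in[-L,L]$. For $p\in\Sigma_N$ let $\nu_p=\sum_ip_i\delta_{a_i}$ and $\bar a(p)=\sum_ip_ia_i$. Fix $0<g<1/(16L)$. The function $G_{\nu_p}$ decreases from $\infty$ to $0$ on $(\max_i a_i,\infty)$, and $K_{\nu_p}(g)$ is the point of this interval where it equals $g$. Consider the map $T:\Sigma_N\to\Sigma_N$ given by
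\[
T(p)_i=p_i\big(1+g(\bar a(p)-a_i)\big).
\]
We have $G_{\nu_{T(p)}}(1/g+\bar a(p))=g\sum_ip_i=g$, and $1/g+\bar a(p)>L$. Hence
\be
R_{\nu_{T(p)}}(g)=\bar a(p).
\label{eq:T}
\ee
So $T(p)$ determines $\bar a(p)$, and therefore $p$: the map $T$ is injective. It is also onto. Indeed, given $p'\in\Sigma_N$, set $r=R_{\nu_{p'}}(g)$ and $p_i=p_i'/(1+g(r-a_i))>0$. The equation $G_{\nu_{p'}}(1/g+r)=g$ says that $\sum_ip_i=1$. The equation $\sum_ip_i'=1$ then says that $r=\bar a(p)$, so $T(p)=p'$.

We now calculate the Jacobian. On the tangent space $\sum_i\xi_i=0$, the derivative of $T$ is
\[
\xi_i\mapsto\xi_i+g\Big((\bar a(p)-a_i)\xi_i+p_i\sum_ka_k\xi_k\Big).
\]
Put $v_i=\sqrt{p_i}$, $\xi_i=v_i\eta_i$ and $D=\diag(a_1,\dots,a_N)$. The tangent space becomes $v^\perp$, and the derivative becomes
\[
\eta\mapsto\eta+g\big(\bar a(p)\eta-(I-vv^*)D\eta\big).
\]
Its determinant is $\det(I+g(\bar a(p)I-D_p))>0$, where $D_p$ is the compression of $D$ to $v^\perp$. By~\eqref{eq:T} and the change of variables formula, for every $k\ge0$,
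\[
\int_{\Sigma_N}R_{\nu_p}(g)^k\de p=\int_{\Sigma_N}\bar a(p)^k\det\big(I+g(\bar a(p)I-D_p)\big)\de p .
\]
If $A=U^*DU$ and $p_i=|U_{i1}|^2$, then $A_{11}=\bar a(p)$. Also $A'$ is unitarily equivalent to $D_p$, because a diagonal unitary matrix carries the first column of $U$ to $v$. The Taylor series of $R_{\nu_p}(g)$ converges uniformly in $p$, so~\eqref{eq:R} follows.

The coefficient of $g^m$ in the determinant is a sum of $\binom{N-1}{m}$ principal minors of $A_{11}I-A'$. By invariance under permutations they all contribute equally, which gives the second statement.
\end{proof}

\begin{cor}\label{cor:mom}
For a bounded invariant matrix $A$ and $1\le n\le N$,
\be
n\,\widehat\rho_n^A(t)=\sum_{m=0}^{n-1}\binom{n}{m+1}t^m\psi_m^A,\qquad
\widehat\tau_n^A(t)=\sum_{m=0}^{n-1}\binom{n-1}{m}t^m\psi_m^A .
\label{eq:mom}
\ee
\end{cor}
\begin{proof}
Apply the last formula of Lemma~\ref{lem:res} to $\nu^{A_n}$, take expectations, and use Theorem~\ref{thm:R} for $A_n$. The second formula follows by Pascal's rule.
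\end{proof}

For the GUE with $\EE|A_{ij}|^2=1$, the mean characteristic polynomial is a Hermite polynomial, so $\psi_m^A=e^{t^2/2}t^m/m!$. We recover the Harer-Zagier formula
\be
\widehat\rho_n^{\,\mathrm{GUE}}(t)=e^{t^2/2}\sum_{m\ge0}\frac1{m+1}\binom{n-1}{m}\frac{t^{2m}}{m!}.
\label{eq:HZ}
\ee

The next lemma expresses the increments in terms of the eigenvalues. Here and below we use the identity
\be
\sum_{j=1}^n\binom{j-1}{m}\binom{n-j}{l}=\binom{n}{m+l+1}.
\label{eq:Van}
\ee

\begin{lem}\label{lem:e}
Let $A$ be a bounded invariant matrix of size $N$, and let $x_i=(z-a_i)^{-1}$. For $0\le l<N$,
\be
\frac{l!}{t^l}\oint e^{tz}\,\EE e_{l+1}(x)=\sum_{m=0}^{N-1}\binom{N}{m+l+1}t^m\psi_m^A=\sum_{j=1}^N\binom{N-j}{l}\widehat\tau_j^A(t).
\ee
\end{lem}
\begin{proof}
The second equality follows from~\eqref{eq:mom} and~\eqref{eq:Van}. For the first, note that $\EE h_j(x)=\frac{(N)_j}{j!}\EE G_{\nu^A}(z)^j$ by~\eqref{eq:Dir}. Lemma~\ref{lem:res} and Theorem~\ref{thm:R} then give
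\begin{align*}
\sum_{j\ge1}s^j\oint e^{tz}\,\EE h_j(x)
&=\sum_{j\ge1}\frac{s^j(N)_j}{(j-1)!}\sum_{m=0}^{N-1}\frac{t^{m+j-1}}{(m+j)!}\,m!\binom{N-1}{m}\psi_m^A\\
&=s\sum_{m=0}^{N-1}\binom{N}{m+1}t^m\psi_m^A\;{}_1F_1\left(\begin{matrix}N+1\\ m+2\end{matrix};st\right).
\end{align*}
We have $\sum_js^jh_j(x)=\prod_i\frac{z-a_i}{z-s-a_i}$, and the shift $z\to z+s$ turns this product into $\sum_js^je_j(x)$. The left hand side is therefore $e^{st}\sum_{j\ge1}s^j\oint e^{tz}\EE e_j(x)$. By Kummer's transformation,
\begin{align*}
\binom{N}{m+1}e^{-st}{}_1F_1\left(\begin{matrix}N+1\\ m+2\end{matrix};st\right)
&=\binom{N}{m+1}{}_1F_1\left(\begin{matrix}m+1-N\\ m+2\end{matrix};-st\right)\\
&=\sum_{l\ge0}\binom{N}{m+l+1}\frac{(st)^l}{l!}.
\end{align*}
It remains to compare the coefficients of $s^{l+1}$.
\end{proof}

\section{Randomised one-point functions}
\label{sec:rand}

\subsection{Negative binomialised sums}
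The quantities~\eqref{eq:psi} behave simply under addition. The proof is the expansion in minors used for finite free convolution~\cite{MSS}, with an extra exponential weight.

\begin{lem}\label{lem:add}
If $A$ and $B$ are independent bounded invariant matrices of size $N$, then $\psi_k^{A+B}=\sum_{m+l=k}\psi_m^A\psi_l^B$ for $k<N$.
\end{lem}
\begin{proof}
Let $X=(A_{11}\delta_{ij}-A_{ij})_{2\le i,j\le k+1}$, and define $Y$ in the same way from $B$. We have
\[
\det(X+Y)=\sum_{|I|=|J|}\pm\det X_{I,J}\det Y_{I^c,J^c},
\]
where $I,J\subset\{2,\dots,k+1\}$, and the sign is $+$ when $I=J$. Conjugating $A$ by a diagonal unitary matrix $\diag(\zeta_i)$ fixes $A_{11}$ and multiplies $\det X_{I,J}$ by $\prod_{i\in I}\zeta_i\prod_{j\in J}\bar\zeta_j$. Hence $\EE[e^{tA_{11}}\det X_{I,J}]=0$ unless $I=J$. If $I=J$ has $m$ elements, this expectation is $m!\,\psi_m^A$. By independence,
\[
k!\,\psi_k^{A+B}=\sum_{m+l=k}\binom km m!\,\psi_m^A\;l!\,\psi_l^B .\qedhere
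\]
\end{proof}

\begin{thm}[Addition formula]\label{thm:add}
Let $A$ and $B$ be independent invariant matrices of size $N$, not necessarily bounded. Then, for $1\le n\le N$,
\be
\rho_n^{A+B}=\frac1n\sum_{j=1}^n\tau_j^A*\tau_{n+1-j}^B .
\label{eq:add}
\ee
\end{thm}
\begin{proof}
Both sides are bilinear in the laws of $A$ and $B$. After conditioning on the two spectra, we may therefore assume that the matrices are bounded. By~\eqref{eq:mom} and Lemma~\ref{lem:add},
\be
n\,\widehat\rho_n^{A+B}=\sum_{m,l}\binom{n}{m+l+1}t^{m+l}\psi_m^A\psi_l^B .
\label{eq:double}
\ee
By~\eqref{eq:Van} and~\eqref{eq:mom}, this is $\sum_{j=1}^n\widehat\tau_j^A\,\widehat\tau_{n+1-j}^B$.
\end{proof}

An infinite random Hermitian matrix is called invariant if all its corners are. For such a matrix and $0\le q<1$, define the \emph{$2$-negative binomialised one-point function}
\[
\rho^A(q)=\sum_{n\ge1}nq^{n-1}(1-q)^2\rho_n^A .
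\]

\begin{cor}\label{cor:NB}
If $A$ and $B$ are independent infinite invariant matrices, then
\be
\rho^{A+B}(q)=\rho^A(q)*\rho^B(q).
\ee
Conversely, let $N$ be a random positive integer such that $\EE\rho_N^{A+B}=\EE\rho_N^A*\EE\rho_N^B$ for all such pairs, the expectations being over $N$. Then $N$ has the law~\eqref{eq:NB} for some $0\le q<1$.
\end{cor}
\begin{proof}
We have $\rho^A(q)=(1-q)\sum_{n\ge1}q^{n-1}\tau_n^A$, and the series converges absolutely in total variation. Multiplying~\eqref{eq:add} by $nq^{n-1}(1-q)^2$ and summing over $n$ proves the first statement.

For the converse, take $A$ and $B$ to be GUE matrices with variances $v$ and $v'$. The characteristic function $\phi$ of the symmetric measure $\EE\rho_N^{\mathrm{GUE}}$ then satisfies $\phi(\sqrt{v+v'})=\phi(\sqrt v)\phi(\sqrt{v'})$, so this measure is Gaussian. All the coefficients in~\eqref{eq:HZ} are nonnegative, so we may average that formula over $N$ term by term. We find $\frac1{m+1}\EE\binom{N-1}{m}=c^m$ for some $c\ge0$. These are the binomial moments of the law~\eqref{eq:NB} with $c=q/(1-q)$, and that law is determined by its moments.
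\end{proof}

For example, let $A=yy^*$, where $y$ has independent standard complex Gaussian entries. Then $\rho^A(q)=q\delta_0+(1-q)^2e^{-(1-q)x}\de x$ on $[0,\infty)$. The LUE with $M$ degrees of freedom is a sum of $M$ such matrices, so its randomised one-point function is the $M$-fold convolution of this measure.

For fixed spectra, the increments in~\eqref{eq:add} have piecewise polynomial distribution functions. The eigenvalue distribution of a corner is known~\cite{Met,Ols}; the following form is convenient here. Together with Theorem~\ref{thm:add} it gives the one-point function of the Horn problem as a sum of $N$ one-dimensional integrals. Repeated eigenvalues are covered by continuity.

\begin{cor}
If $A$ has fixed distinct eigenvalues $a_1,\dots,a_N$, then for all $x\in\R$,
\be
\sum_{j=1}^Nw^{N-j}\,\tau_j^A\big((x,\infty)\big)=\sum_{i:\,a_i>x}\ \prod_{k\ne i}\frac{w(a_i-x)+x-a_k}{a_i-a_k}.
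\ee
\end{cor}
\begin{proof}
Put $w=1+y$ and let $E_{i,l}=e_l\big((a_i-a_k)^{-1}:k\ne i\big)$. The coefficients of $y^l$ on the two sides are
\[
\sum_j\binom{N-j}{l}\tau_j^A\big((x,\infty)\big)\qquad\text{and}\qquad\sum_{i:\,a_i>x}(a_i-x)^lE_{i,l}.
\]
Integrating against $te^{tx}\de x$, with $t>0$, gives $\sum_j\binom{N-j}{l}\widehat\tau_j^A(t)$ and $l!\,t^{-l}\sum_ie^{ta_i}E_{i,l}$. These agree by Lemma~\ref{lem:e} and the residue theorem. Two right-continuous functions with the same Laplace transform are equal.
\end{proof}

For $N=2$ and eigenvalues $\pm1$, the measure $\tau_1$ is uniform on $[-1,1]$ and $\tau_2=\delta_{-1}+\delta_1-\tau_1$. Formula~\eqref{eq:add} gives the familiar density $|x|/4$ on $[-2,2]$.

\subsection{Tensor products and Schur measures}
We now turn to the discrete setting. For a signature $\lambda=(\lambda_1\ge\dots\ge\lambda_N)\in\Z^N$, let $\chi_\lambda(u)=s_\lambda(u)/s_\lambda(1^N)$ be the normalised Schur function. Given signatures $\lambda$ and $\kappa$ of length $N$, define random signatures $\lambda^{(n)}$ of length $n$, and $\lambda\otimes\kappa$ of length $N$, by
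\[
\EE\chi_{\lambda^{(n)}}(u_1,\dots,u_n)=\chi_\lambda(u_1,\dots,u_n,1^{N-n}),\qquad \EE\chi_{\lambda\otimes\kappa}=\chi_\lambda\chi_\kappa .
\]
Thus $\lambda^{(n)}$ is the $n$th row of a uniform Gelfand-Tsetlin pattern with top row $\lambda$. The law of $\lambda\otimes\kappa$ is the \emph{Littlewood-Richardson measure}: an isotypic component of the tensor product is chosen with probability proportional to its dimension. Put
\[
\rho_n^\lambda=\EE\,\frac1n\sum_{i=1}^n\delta_{\lambda_i^{(n)}+n-i},
\]
with a further average if $\lambda$ is random. For fixed $\lambda$, this is the one-point function of a lozenge tiling, for which there is an explicit formula~\cite{Pet}. We need two kinds of increments,
\[
\tau_n^\lambda=n\rho_n^\lambda-(n-1)\rho_{n-1}^\lambda,\qquad
\widetilde\tau_n^\lambda=n\rho_n^\lambda-(n-1)\,\delta_1*\rho_{n-1}^\lambda .
\]

\begin{thm}[Tensor product formula]\label{thm:LR}
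For all signatures $\lambda,\kappa$ of length $N$, and $1\le n\le N$,
\be
\rho_n^{\lambda\otimes\kappa}=\frac1n\sum_{j=1}^n\tau_j^\lambda*\widetilde\tau_{n+1-j}^\kappa .
\label{eq:LR}
\ee
\end{thm}
\begin{proof}
As in~\cite{BG}, we read off moments by applying operators for which the Schur functions are eigenfunctions. Fix $w>0$, let $T_i$ replace $u_i$ by $wu_i$, and let $\Delta$ be the Vandermonde determinant in $u_1,\dots,u_n$. For a symmetric Laurent polynomial $S$ in $N$ variables, set
\[
\mathcal D_nS=\Big(\Delta^{-1}\sum_{i=1}^nT_i\big[\Delta\,S(u_1,\dots,u_n,1^{N-n})\big]\Big)\Big|_{u=1^n},\qquad
F_S(q)=\sum_{n=1}^Nq^{n-1}\mathcal D_nS .
\]
By the bialternant formula, $\mathcal D_n\chi_\lambda=n\int w^x\de\rho_n^\lambda(x)$. So~\eqref{eq:LR} follows by comparing coefficients of $q^{n-1}$, once we show that
\be
F_{SS'}(q)\equiv(1-q)F_S(q)\cdot(1-qw)F_{S'}(q)\pmod{q^N}
\label{eq:F}
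\ee
for all symmetric Laurent polynomials $S$ and $S'$.

By polarisation, the products $\prod_{i=1}^NH(u_i)$, with $H$ a Laurent polynomial, span this space. We may require $H(1)\neq0$, by interpolating in $c$ the products formed from $H+c$, and then normalise so that $H(1)=1$. As~\eqref{eq:F} is bilinear, it suffices to prove it for such products.

Let $S=\prod_iH(u_i)$ and $\Psi(u)=H(wu)/H(u)=\sum_m\Psi_m(u-1)^m$. We have
\[
\Delta\,S(u_1,\dots,u_n,1^{N-n})=\det_{1\le i\le n,\ 0\le j<n}\big((u_i-1)^jH(u_i)\big).
\]
Applying $\sum_iT_i$ has the same effect as dilating one column at a time and summing. After removing the factor $H(u_i)$ from each row, the dilated column $j$ has entries $(wu_i-1)^j\Psi(u_i)$. By Cramer's rule, the resulting determinant divided by $\Delta$ is the coefficient of $(u-1)^j$ in the polynomial interpolating $(wu-1)^j\Psi(u)$ at $u_1,\dots,u_n$. As all $u_i\to1$ it tends to the corresponding Taylor coefficient. Since $wu-1=w(u-1)+w-1$, we get
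\[
\mathcal D_nS=\sum_{j=0}^{n-1}\sum_{m=0}^j\binom jm w^{j-m}(w-1)^m\Psi_m .
\]
Using $\sum_j\binom jmq^jw^{j-m}=q^m/(1-qw)^{m+1}$, we conclude that
\be
(1-q)(1-qw)F_S(q)\equiv\Psi\left(\frac{1-q}{1-qw}\right)\pmod{q^N}.
\label{eq:Psi}
\ee
The right hand side is multiplicative in $H$, which proves~\eqref{eq:F}.
\end{proof}

For $\lambda=\kappa=(1,0)$, the formula gives $\rho_2^{\lambda\otimes\kappa}=\frac18(3\delta_0+\delta_1+\delta_2+3\delta_3)$. This corresponds to the components $(2,0)$ and $(1,1)$, of dimensions $3$ and $1$.

\begin{rem}
The Charlier and Meixner ensembles are Schur measures with $\EE\chi_\lambda=\prod_iH(u_i)$, where $H$ is analytic near $[0,1]$, and the derivation of~\eqref{eq:Psi} applies to them for $0<w\le1$. In the Charlier case $H(u)=e^{\theta(u-1)}$. The $2$-negative binomialised one-point function therefore has probability generating function $ue^{\theta(w-1)u}$, with $u=(1-q)/(1-qw)$. This is the law at time $\theta$ of a compound Poisson process started from a geometric distribution. In the Meixner case with parameter $\gamma$, passing to $\lambda^{(n)}$ keeps $N+\gamma$ fixed, whereas in~\cite{CCO} the law~\eqref{eq:NB} is applied with $\gamma=1$ fixed.
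\end{rem}

\section{Free convolutions}
\label{sec:free}
We now keep the size fixed and randomise the eigenvalues of one matrix. If their common law is finitely supported, this means that the numbers of particles at its atoms are multinomial.

\subsection{Sums}
\begin{thm}[Exact free additive convolution]\label{thm:free}
Let $\mu$ be any probability measure on $\R$. Let $A$ and $B$ be independent invariant matrices of size $N\ge1$, and suppose that $A$ has i.i.d.\ eigenvalues with law $\mu$. Then
\be
\rho_N^{A+B}=\EE\big[\mu\boxplus\nu^B\big].
\label{eq:free}
\ee
\end{thm}
When the spectrum of $B$ is fixed, this is~\eqref{eq:main2}. Since $A$ is invariant, the left hand side is then unchanged if $B$ is replaced by $\diag(b_1,\dots,b_N)$.
\begin{proof}
We condition on the spectrum of $B$, and assume first that $\mu$ has compact support. Each monomial of $e_{l+1}$ involves $l+1$ different eigenvalues of $A$. By independence, in the notation of Lemma~\ref{lem:e},
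\[
\EE e_{l+1}(x)=\binom N{l+1}G_\mu(z)^{l+1}.
\]
Lemmas~\ref{lem:e} and~\ref{lem:res} now give, for $0\le l<N$,
\[
\sum_{m}\binom{N}{m+l+1}t^m\psi_m^A=N\,l!\binom{N-1}{l}\sum_{m\ge0}\frac{t^m\,c_m(\mu)}{(m+l+1)!}.
\]
We substitute this in~\eqref{eq:double} with $n=N$. By Theorem~\ref{thm:R}, the factor $l!\binom{N-1}{l}\psi_l^B$ equals $\EE c_l(\nu^B)$, and $\EE c_l(\nu^B)$ vanishes for $l\ge N$. Hence, using~\eqref{eq:c},
\[
\widehat\rho_N^{A+B}=\sum_{m,l\ge0}\frac{t^{m+l}}{(m+l+1)!}\,c_m(\mu)\,\EE c_l(\nu^B)
=\EE\sum_{k\ge0}\frac{t^k}{(k+1)!}\,c_k(\mu\boxplus\nu^B).
\]
By Lemma~\ref{lem:res}, the last sum is the moment generating function of $\mu\boxplus\nu^B$. This proves~\eqref{eq:free}.

For general $\mu$, replace $a_i$ by $a_i1_{\{|a_i|\le L\}}$ and let $L\to\infty$. The left hand side of~\eqref{eq:free} converges weakly. So does the right hand side, by the weak continuity of $\boxplus$~\cite{BV} and dominated convergence.
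\end{proof}

The theorem also gives information on eigenvectors. Let $\nu_p=\sum_ip_i\delta_{b_i}$. By the subordination theorem~\cite{Bia}, there is an analytic map $\omega_p$ of the upper half-plane such that $\operatorname{Im}\omega_p(z)\ge\operatorname{Im}z$ and $G_{\mu\boxplus\nu_p}=G_{\nu_p}\circ\omega_p$. For compactly supported $\mu$ and large $z$, it is $K_{\nu_p}\circ G_{\mu\boxplus\nu_p}$.

\begin{cor}
Let $A$ be invariant with i.i.d.\ eigenvalues of compactly supported law $\mu$, and let $B=\diag(b_1,\dots,b_N)$ be real and deterministic. For $\operatorname{Im}z>0$,
\be
\EE\big[(z-A-B)^{-1}\big]_{ii}=N\int_{\Sigma_N}\frac{p_i}{\omega_p(z)-b_i}\,\de p .
\ee
\end{cor}
\begin{proof}
Take Cauchy transforms in~\eqref{eq:main2}, for large $z$, and differentiate in $b_i$. On the left we get $-\frac1N\partial_z\EE[(z-A-B)^{-1}]_{ii}$. On the right, $G=G_{\mu\boxplus\nu_p}$ solves $R_\mu(G)+K_{\nu_p}(G)=z$, so $\partial_{b_i}G=-G'\cdot(\partial_{b_i}K_{\nu_p})(G)$. Differentiating $G_{\nu_p}(K_{\nu_p}(g))=g$ gives $\partial_{b_i}K_{\nu_p}=-p_iK_{\nu_p}'/(K_{\nu_p}-b_i)^2$. Therefore
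\[
\partial_{b_i}G=\frac{p_i\,\omega_p'}{(\omega_p-b_i)^2}=-\partial_z\frac{p_i}{\omega_p-b_i}.
\]
We integrate from $z=\infty$, and continue analytically to the upper half-plane.
\end{proof}

\subsection{Products}
The definitions of invariance, of i.i.d.\ eigenvalues and of $\nu^B$ apply without change to unitary matrices. We write $\rho_N^{AB}$ for the mean empirical distribution of the eigenvalues of $AB$.

\begin{thm}[Exact free multiplicative convolution]\label{thm:mult}
Let $A$ and $B$ be independent invariant matrices of size $N$, either both bounded and positive semidefinite, or both unitary. If $A$ has i.i.d.\ eigenvalues with law $\mu$, then
\be
\rho_N^{AB}=\EE\big[\mu\boxtimes\nu^B\big].
\ee
\end{thm}
The proof uses the expansion in hook Schur functions, which is a standard tool for counting factorisations of a long cycle; see~\cite{MV} for related formulae.
\begin{proof}
Condition on the eigenvalues $b=(b_1,\dots,b_N)$ of $B$. It suffices to compare $k$th moments for $k\ge1$. Let $M_\mu(u)=\int\frac{ux}{1-ux}\de\mu(x)$. The multiplicativity of the $S$-transform~\cite[Lecture 18]{NS} says that the inverse series $\chi_\mu$ of $M_\mu$ satisfy $\chi_{\mu\boxtimes\nu}(g)=\frac{1+g}{g}\chi_\mu(g)\chi_\nu(g)$. By~\eqref{eq:Lag}, the $k$th moment of $\mu\boxtimes\nu$ is $\frac1k[g^{-1}](\frac g{1+g})^k\chi_\mu^{-k}\chi_\nu^{-k}$. Applying~\eqref{eq:Lag} to the last two factors, we get
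\be
\int x^k\de(\mu\boxtimes\nu)=\sum_{i,j=1}^k\frac{k}{ij}(-1)^{i+j-k-1}\binom{i+j-2}{k-1}\,[u^k]M_\mu^i\;[u^k]M_\nu^j .
\label{eq:S}
\ee
This is a polynomial identity in the moments, so it also holds when a first moment vanishes.

Let $s_{(\alpha|\beta)}$ be the Schur polynomial of the hook $(\alpha+1,1^\beta)$. In what follows $\alpha+\beta=k-1$ and $\beta<N$; longer hooks vanish in $N$ variables. By Pieri's rule,
\[
[u^k]\prod_{r=1}^N\frac{1+yux_r}{1-vux_r}=(v+y)\sum_\beta v^\alpha y^\beta s_{(\alpha|\beta)}(x).
\]
First take $x=a$ and $v=1$. The product has mean $(1+(1+y)M_\mu(u))^N$, so
\be
\EE s_{(\alpha|\beta)}(a)=\sum_{i=1}^k\binom Ni\binom{i-1}{\beta}[u^k]M_\mu^i .
\label{eq:hookA}
\ee
Next take $x=b$, $v=1+s$ and $y=-1$. The product is $\sum_js^jh_j$, evaluated at the numbers $ub_r/(1-ub_r)$. By~\eqref{eq:Dir},
\be
\EE[u^k]M_{\nu^B}^j=\frac{j!}{(N)_j}\sum_\beta(-1)^\beta\binom{\alpha}{j-1}s_{(\alpha|\beta)}(b).
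\label{eq:hookB}
\ee
On the matrix side, the $k$th power sum is $\sum_\beta(-1)^\beta s_{(\alpha|\beta)}$~\cite{Mac}. By Schur's lemma, $\int s_\lambda(XUYU^*)\de U=s_\lambda(X)s_\lambda(Y)/s_\lambda(1^N)$. Hence
\be
\int x^k\de\rho_N^{AB}=\frac1N\sum_\beta(-1)^\beta\,\frac{\EE s_{(\alpha|\beta)}(a)\;s_{(\alpha|\beta)}(b)}{s_{(\alpha|\beta)}(1^N)}.
\label{eq:hookAB}
\ee
We insert~\eqref{eq:hookA} in~\eqref{eq:hookAB}, and~\eqref{eq:hookB} in~\eqref{eq:S}, and compare the coefficients of $(-1)^\beta s_{(\alpha|\beta)}(b)[u^k]M_\mu^i$. It remains to show that, for $1\le i\le k$,
\be
\frac{\binom Ni\binom{i-1}{\beta}}{N\,s_{(\alpha|\beta)}(1^N)}
=\frac ki\sum_{j=1}^k(-1)^{i+j-k-1}\binom{i+j-2}{k-1}\binom{\alpha}{j-1}\frac{(j-1)!}{(N)_j}.
\label{eq:last}
\ee
Put $d=i-1-\beta$. Both sides vanish if $d<0$. Otherwise we set $j=k-i+1+r$, with $0\le r\le d$. By the Chu-Vandermonde identity, the sum is
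\[
\frac{\alpha!}{d!\,(N)_{k-i+1}}\;{}_2F_1\left(\begin{matrix}-d,\ k\\ N+k-i+1\end{matrix};1\right)
=\frac{\alpha!\,(N-i+1)_d}{d!\,(N)_{\alpha+1}} .
\]
On the left of~\eqref{eq:last} we use the hook-content formula and the definition of the binomial coefficient,
\[
s_{(\alpha|\beta)}(1^N)=\frac{(N-\beta)_\beta\,(N)_{\alpha+1}}{k\,\alpha!\,\beta!},\qquad
\frac1N\binom Ni=\frac{(N-i+1)_d\,(N-\beta)_\beta}{i!},
\]
and obtain $k/i$ times the same quantity.
\end{proof}

For example, let $N=2$, $\mu=\frac12(\delta_0+\delta_1)$ and $b=(1,0)$. A direct calculation shows that $\rho_2^{AB}$ has density $1/4$ on $(0,1)$. There, the measure $\mu\boxtimes(p\delta_1+(1-p)\delta_0)$ has density
\[
\frac{\sqrt{\big(x(1-x)-(p-\tfrac12)^2\big)_+}}{2\pi x(1-x)},
\]
whose integral over $0<p<1$ is indeed $1/4$.

When $\mu$ is a Bernoulli law, multiplying by $A$ amounts to taking a corner of binomial size. For $0<\theta\le1$, the \emph{free compression} $\nu_{(\theta)}$ of $\nu$ is the probability measure with $R$-transform $R_\nu(\theta g)$. It is the limiting spectral distribution of a corner of relative size $\theta$~\cite[Lecture 14]{NS}.

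\begin{cor}
Let $B$ be a bounded invariant Hermitian matrix of size $N$. Then
\be
\sum_{n=1}^N\binom{N-1}{n-1}\theta^{n-1}(1-\theta)^{N-n}\rho_n^B=\EE\big[(\nu^B)_{(\theta)}\big].
\ee
\end{cor}
\begin{proof}
The binomial average of $\binom{n-1}{m}$ is $\binom{N-1}{m}\theta^m$. By~\eqref{eq:mom}, the left hand side has moment generating function $\sum_m\binom{N-1}{m}(\theta t)^m\psi_m^B/(m+1)$. By Lemma~\ref{lem:res} and Theorem~\ref{thm:R}, so does the right hand side.
\end{proof}

If $B$ is a projection of fixed rank, then $B_n$ is a Jacobi ensemble. Its binomialised one-point function is thus exactly a Beta mixture of the limiting measures of the Jacobi ensemble. This is a continuous counterpart of the Poissonised Charlier identity of~\cite{CCO}.

\section{Recurrences in the number of particles}
\label{sec:rec}

\subsection{A three-term relation}
The moments of the classical continuous ensembles satisfy three-term recurrences in the size of the matrix~\cite{CMOS}. The next theorem is a version of this for general invariant matrices. For $1\le n<N$, let $y_n=(A_{i,n+1})_{i\le n}$, and define a \emph{positive} measure $\sigma_n^A$, of mass $\EE|A_{12}|^2$, by
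\[
\int f\,\de\sigma_n^A=\frac1n\,\EE\big[y_n^*f(A_n)\,y_n\big].
\]

\begin{thm}\label{thm:rec}
Let $A$ be a bounded invariant matrix of size $N$. For $1\le n<N$ and $f\in C^2(\R)$,
\be
\EE\Tr f(A_{n+1})-2\,\EE\Tr f(A_n)+\EE\Tr f(A_{n-1})=\int f''\de\sigma_n^A ,
\ee
where $\Tr f(A_0)=0$. That is, $\tau_{n+1}^A-\tau_n^A=(\sigma_n^A)''$. In particular, $\EE\Tr f(A_n)$ is convex in $n$ whenever $f$ is convex.
\end{thm}
\begin{proof}
Let $\nu=\nu^{A_{n+1}}$. By the Schur complement formula and a permutation of the coordinates, the function $1/G_\nu(z)$ has the same law as $z-A_{n+1,n+1}-y_n^*(z-A_n)^{-1}y_n$. Hence $\EE\oint e^{tz}/G_\nu(z)=-n\,\widehat\sigma_n^A(t)$. By Lemma~\ref{lem:res} with $j=-1$, Theorem~\ref{thm:R} and~\eqref{eq:mom},
\[
t^2\,\widehat\sigma_n^A=\frac1n\sum_{m=1}^n m\binom nm t^m\psi_m^A=\sum_{m=1}^n\binom{n-1}{m-1}t^m\psi_m^A=\widehat\tau_{n+1}^A-\widehat\tau_n^A .
\]
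This is the claim for polynomials, which are dense in $C^2$ of a compact interval.
\end{proof}

\subsection{From classical to free convolution}
Given an invariant matrix $A$ of size $N\ge2$, delete one of its eigenvalues uniformly at random. Let $A^-$ be the invariant matrix of size $N-1$ with the remaining eigenvalues. In general it does not have the law of the corner $A_{N-1}$.

\begin{thm}\label{thm:mono}
Let $A$ and $B$ be independent bounded invariant matrices of size $N\ge2$, and take $A^-$ and $B^-$ independent. For $f\in C^4(\R)$,
\be
\int f\,\de\rho_{N-1}^{A^-+B^-}-\int f\,\de\rho_N^{A+B}
=\sum_{j=1}^{N-1}\frac{j(N-j)}{N^2(N-1)}\int f^{(4)}\,\de\big(\sigma_j^A*\sigma_{N-j}^B\big).
\label{eq:mono}
\ee
In particular, the left hand side is nonnegative when $f^{(4)}\ge0$.
\end{thm}
\begin{proof}
A given set of $l+1$ eigenvalues survives the deletion with probability $(N-1-l)/N$. By Lemma~\ref{lem:e},
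\[
\sum_{j=1}^{N-1}\binom{N-1-j}{l}\tau_j^{A^-}=\frac{N-1-l}{N}\sum_{j=1}^N\binom{N-j}{l}\tau_j^A,\qquad 0\le l\le N-2 .
\]
This triangular system has a unique solution. Since $(N-j)\binom{N-1-j}{l}+(j-1)\binom{N-j}{l}=(N-1-l)\binom{N-j}{l}$, the solution is
\[
\tau_j^{A^-}=\frac{N-j}{N}\,\tau_j^A+\frac jN\,\tau_{j+1}^A .
\]
The same holds for $B$. Multiplying out, we find
\begin{multline*}
\tau_j^{A^-}*\tau_{N-j}^{B^-}=\frac{N-j}{N}\,\tau_j^A*\tau_{N+1-j}^B+\frac jN\,\tau_{j+1}^A*\tau_{N-j}^B\\
+\frac{j(N-j)}{N^2}\big(\tau_{j+1}^A-\tau_j^A\big)*\big(\tau_{N+1-j}^B-\tau_{N-j}^B\big).
\end{multline*}
We sum over $1\le j\le N-1$ and divide by $N-1$. By Theorem~\ref{thm:add}, the left hand side becomes $\rho_{N-1}^{A^-+B^-}$. In the first two terms on the right, each $\tau_j^A*\tau_{N+1-j}^B$ with $1\le j\le N$ receives total weight $1/N$, so these terms give $\rho_N^{A+B}$. By Theorem~\ref{thm:rec}, the third term gives the right hand side of~\eqref{eq:mono}.
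\end{proof}

After $N-1$ deletions we are left with two independent scalars, with laws $\rho_N^A$ and $\rho_N^B$. So the theorem splits the inequality of~\cite{KM} quoted in the introduction into $N-1$ separate inequalities. For i.i.d.\ eigenvalues, a deletion simply lowers the size by one, and we obtain the following result.

\begin{cor}
Let $\mu$ and $\mu'$ be compactly supported probability measures on $\R$. Let $\varrho_N=\rho_N^{A+B}$, where $A$ and $B$ are independent invariant matrices of size $N$ with i.i.d.\ eigenvalues of laws $\mu$ and $\mu'$. If $f\in C^4(\R)$ and $f^{(4)}\ge0$, then
\be
\int f\,\de(\mu*\mu')=\int f\,\de\varrho_1\ \ge\int f\,\de\varrho_2\ \ge\ \cdots\ \ge\int f\,\de(\mu\boxplus\mu').
\label{eq:chain}
\ee
Moreover, for every $N\ge1$,
\be
\sup_{f\in C^4,\ |f^{(4)}|\le1}\left|\int f\,\de\varrho_N-\int f\,\de(\mu\boxplus\mu')\right|=\frac{\Var(\mu)\Var(\mu')}{6(N+1)} .
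\label{eq:rate}
\ee
\end{cor}
\begin{proof}
We have $\EE\sum_ip_i^2=2/(N+1)$, so each moment of $\nu^B$ converges in $L^2$ to that of $\mu'$. All supports lie in a fixed interval. By Theorem~\ref{thm:free}, $\int f\,\de\varrho_N\to\int f\,\de(\mu\boxplus\mu')$ for continuous $f$, and~\eqref{eq:chain} follows from Theorem~\ref{thm:mono}.

Next, $(N-1)\EE|A_{12}|^2=\EE\Var(\nu^A)=\frac{N-1}{N+1}\Var(\mu)$. So $\sigma_j^A$ has mass $\Var(\mu)/(N+1)$, and similarly for $B$. Put $V=\Var(\mu)\Var(\mu')$. Since $\sum_jj(N-j)=N(N^2-1)/6$, the right hand side of~\eqref{eq:mono} is the integral of $f^{(4)}$ against a positive measure of mass $V/(6N(N+1))$. Summing over all sizes larger than $N$, we see that the difference in~\eqref{eq:rate} is the integral of $f^{(4)}$ against a positive measure of mass $V/(6(N+1))$. The supremum is attained at $f(x)=x^4/24$.
\end{proof}

The comparison of the two ends of~\eqref{eq:chain}, and the case $N=1$ of~\eqref{eq:rate}, are due to Hein\"avaara~\cite{Hei}.

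\begin{rem}
The addition formula does not hold for orthogonally invariant matrices. For real symmetric matrices of size $2$ with eigenvalues $\pm1$, the two sides of~\eqref{eq:main1} have fourth moments $6$ and $13/2$.

In the discrete setting we have proved only the counterpart of Theorem~\ref{thm:add}. Independent particles on $\Z$ can collide, and then do not define a signature. We do not know which random representation should replace the matrix $A$ in Theorem~\ref{thm:free} so as to make the quantized free convolution exact.
\end{rem}

\end{document}
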